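\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}

\title[Vector-valued contractions of $p$-stable averages]{Vector-valued contractions of $p$-stable averages and a Sudakov--Fernique inequality for stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The vector-contraction inequalities of Maurer and Zatarain-Vera remove a real-valued Lipschitz function from a random average. We ask which \emph{vector-valued} maps can be removed from a $p$-stable average, $1<p<2$. They are exactly the maps that enlarge the diagonals of bounding boxes by at most a constant factor, and we determine the best constant for each map. The proof rests on a Sudakov--Fernique inequality for arbitrary symmetric $p$-stable processes, whose optimal constant is $p^{1/p}q^{1/q}$, where $1/p+1/q=1$. A version for tail probabilities holds with universal constants for all $0<p<2$. For a $1$-Lipschitz map from $\ell_p^d$ to $\ell_p^m$, the worst contraction constant has order $m^{(1/p-1/d)_+}$.
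\end{abstract}

\maketitle

We begin with the processes that we are going to compare.

\begin{definition}
Let $0<p<2$. A random variable $\theta$ is \emph{standard $p$-stable} if $\E e^{iu\theta}=e^{-|u|^p}$. A process $X=(X_t)_{t\in T}$ is \emph{$p$-stable}, with spectral functions $f_t\in L_p(\mu)$, if
\[
\E\exp\Big(i\sum_t a_tX_t\Big)=\exp\Big(-\Big\|\sum_t a_tf_t\Big\|_p^p\Big)
\]
for all finitely supported real families $(a_t)$.
\end{definition}

The letter $\theta$ with subscripts always denotes independent standard $p$-stable variables. The basic example is $X_t=\sum_k\theta_kt_k$, with $t$ ranging over a subset of $\ell_p$. Index sets are countable and nonempty, so inequalities between suprema reduce to the finite case by monotone convergence. For $1<p<2$ we write
\[
q=\frac{p}{p-1},\qquad K_p=p^{1/p}q^{1/q}.
\]
Note that $1<K_p<2$. Part of the argument takes place in a larger class.

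\begin{definition}
Let $T$ be finite. A random vector $X$ in $\R^T$ is \emph{symmetric Poissonian} if
\[
\E e^{i\langle a,X\rangle}=\exp\Big(-\int(1-\cos\langle a,x\rangle)\,d\nu_X(x)\Big)
\]
for a symmetric measure $\nu_X$ on $\R^T\setminus\{0\}$ that integrates $\min(1,|x|^2)$. This measure is its \emph{L\'evy measure}.
\end{definition}

We use the following standard facts; see \cite{Sato,STbook}. Such a vector is the value at time $1$ of a L\'evy process $X(r)$, and it is integrable if and only if $\nu_X$ integrates $\min(|x|,|x|^2)$. L\'evy measures add under independent sums and are pushed forward by linear maps. A $p$-stable vector with spectral functions $f=(f_t)$ is symmetric Poissonian, and for $H\geq0$ with $H(0)=0$,
\begin{equation}\label{levy}
\int H\,d\nu_X=pc_p\int\!\!\int_{\R}H(rf(\omega))\,\frac{dr}{|r|^{1+p}}\,d\mu(\omega),
\end{equation}
where $c_p=\lim_{u\to\infty}u^p\PP(\theta>u)$. In particular $\nu_{aX}=a^p\nu_X$ for $a>0$.

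Maurer \cite{Maurer} extended the contraction inequality for Rademacher averages \cite{LT} to Lipschitz functions on $\ell_2$. Zatarain-Vera then obtained a version for $\ell_p$.

\begin{theorem}[Zatarain-Vera \cite{ZV}]\label{zv}
Let $1<p<2$, and let $\psi_i:S\to\R$ and $\phi_i:S\to\ell_p$, $1\leq i\leq n$, satisfy $|\psi_i(s)-\psi_i(s')|\leq\|\phi_i(s)-\phi_i(s')\|_p$ for all $s,s'\in S$. If the $\epsilon_i$ are independent random signs, then
\[
\E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\leq C(p)\,\E\sup_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k .
\]
\end{theorem}

This inequality cannot be iterated. Its right side is a stable average of vectors, and if those vectors are themselves the output of a nonlinear map, it gives no way to remove that map. Which maps can be removed, and at what price?

\begin{definition}
Let $1<p<2$, $D\subset\ell_p$ and $\Psi:D\to\ell_p$. The \emph{contraction constant} $\kappa_p(\Psi)\in[0,\infty]$ is the infimum of the $\kappa\geq0$ such that
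\[
\E\max_{s\in S}\sum_{i,j}\theta_{ij}\Psi(\phi_i(s))_j\leq\kappa\,\E\max_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k
\]
for every $n$, every finite set $S$ and all $\phi_1,\dots,\phi_n:S\to D$.
\end{definition}

With Gaussian multipliers this constant is the Euclidean Lipschitz constant, because of the following theorem, which we quote in the form due to Vitale \cite{Vitale}.

\begin{theorem}[Sudakov--Fernique]\label{gauss}
If $X$ and $Y$ are centered Gaussian processes with $\E(X_s-X_t)^2\leq\E(Y_s-Y_t)^2$ for all $s,t\in T$, then $\E\sup_t(X_t+b_t)\leq\E\sup_t(Y_t+b_t)$ for every $b\in\R^T$.
\end{theorem}

For $p<2$ it has long been known that comparing the increments of two stable processes does not compare their suprema \cite{EF,MP}. Samorodnitsky and Taqqu \cite{ST93,ST94} proved Slepian-type inequalities for infinitely divisible vectors under order conditions on the L\'evy measures; these are the closest predecessors of our comparison theorem. Bednorz and Tkocz \cite{BT} showed that tail domination in all norms passes to sums of independent symmetric vectors. For stable vectors that hypothesis forces the two families of spectral functions to be related by a linear operator, so it does not reach nonlinear maps. Bednorz and Martynek \cite{BM} describe the expected supremum of an infinitely divisible process, up to constants, as an infimum over decompositions of its index set. We will not need their theorem.

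Our answer replaces the distance between two points by a quantity attached to a point and a set.

\begin{definition}
For a finite set $A\subset T$, $t\in A$ and $x\in\R^T$, let $M_{t,A}(x)=\max_{s\in A}x_s-x_t$. The \emph{reach} of a $p$-stable process $X$ with spectral functions $f$ is
\[
R_X(t,A)=\Big(\int \big[M_{t,A}(f)^p+M_{t,A}(-f)^p\big]\,d\mu\Big)^{1/p}.
\]
For a finite set $A\subset\ell_p$ and $x\in A$, the corresponding quantity is
\[
r_p(x,A)=\Big(\sum_k\Big[\big(\max_{y\in A}y_k-x_k\big)^p+\big(x_k-\min_{y\in A}y_k\big)^p\Big]\Big)^{1/p}.
\]
For $\Psi:D\to\ell_p$, let $\rho_p(\Psi)$ be the infimum of the $\rho\geq0$ such that $r_p(\Psi(x),\Psi(A))\leq\rho\,r_p(x,A)$ for all finite $A\subset D$ and $x\in A$.
\end{definition}

On pairs the reach is the usual distance: $R_X(t,\{s,t\})=\|f_s-f_t\|_p$. Hence $\rho_p(\Psi)\geq\Lip(\Psi)$. For $p>1$, the $\ell_p$-length of the diagonal of the smallest coordinate box containing $A$ lies between $r_p(x,A)$ and $2^{1/q}r_p(x,A)$. By \eqref{levy},
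\begin{equation}\label{reach}
\nu_X(M_{t,A}>u)=c_pR_X(t,A)^pu^{-p},\qquad u>0.
\end{equation}
Also $u^p\,\PP(M_{t,A}(X)>u)\to c_pR_X(t,A)^p$ as $u\to\infty$ \cite[Section 4.4]{STbook}. Thus the reach records only the extreme tails of the maximal increments.

We will show that these extreme tails control the whole supremum: $R_X\leq R_Y$ implies $\E\sup X\leq K_p\E\sup Y$ (Theorem \ref{sf}). From this we obtain $\rho_p(\Psi)\leq\kappa_p(\Psi)\leq K_p\,\rho_p(\Psi)$ (Theorem \ref{main}). All these constants are optimal. The constant $K_p$ is also the one in Muckenhoupt's criterion for weighted Hardy inequalities \cite{Muck}, and our extremal example is modeled on the power functions that are nearly extremal for Hardy's inequality.

The proof goes through several steps, in which $T$ is finite and $\|\cdot\|$ is the maximum norm on $\R^T$. We first record an additivity property. Let $X^1,\dots,X^n$ be independent symmetric Poissonian vectors in $\R^T$, let $\pi_i:S\to T$ be maps on a finite set $S$, and put $Z_s=\sum_iX^i_{\pi_i(s)}$. Since $M_{s,B}(x\circ\pi_i)=M_{\pi_i(s),\pi_i(B)}(x)$,
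\begin{equation}\label{add}
\nu_Z(M_{s,B}>u)=\sum_i\nu_{X^i}\big(M_{\pi_i(s),\pi_i(B)}>u\big).
\end{equation}

A \emph{cost} is a pair $(t,c)$ with $t\in T$, $c\in\R^T$, $c_t=0$ and $c_s>0$ for $s\neq t$. We associate with it the function
\[
G_{t,c}(x)=\max_{s\in T}(x_s-x_t-c_s).
\]
It is convex, vanishes near the origin, and satisfies $0\leq G_{t,c}(x)\leq2\|x\|$. The first step applies the interpolation method for infinitely divisible laws \cite{HPS} to the maximum.

\begin{proposition}\label{interp}
Let $X,Y$ be integrable symmetric Poissonian vectors in $\R^T$ and let $\eta\geq0$. Suppose that $\int G_{t,c}\,d\nu_X\leq\int G_{t,c}\,d\nu_Y+\eta$ for every cost $(t,c)$. Then for every $b\in\R^T$,
\[
\E\max_t(X_t+b_t)\leq\E\max_t(Y_t+b_t)+\eta .
\]
\end{proposition}

\begin{proof}
Let $F(z)=\max_tz_t$ and $F_\varepsilon(z)=\E F(z+\varepsilon\gamma)$, where $\gamma$ is a standard Gaussian vector. The function $F_\varepsilon$ is smooth, with bounded derivatives of every positive order. Therefore
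\[
L_XF_\varepsilon(z)=\int\big[F_\varepsilon(z+x)-F_\varepsilon(z)-\langle\nabla F_\varepsilon(z),x\rangle\big]\,d\nu_X(x)
\]
is bounded and continuous, and so is $L_YF_\varepsilon$. Almost surely $w=z+\varepsilon\gamma$ has a unique largest coordinate $w_t$, and then
\[
F(w+x)-F(w)-\langle\nabla F(w),x\rangle=G_{t,c}(x),\qquad c_s=w_t-w_s .
\]
By Tonelli's theorem and the hypothesis, $L_XF_\varepsilon\leq L_YF_\varepsilon+\eta$ everywhere. Take the L\'evy processes $X(r)$ and $Y(r)$ independent. Dynkin's formula, applied to each of them, gives
\[
\frac{d}{dr}\E F_\varepsilon\big(b+X(r)+Y(1-r)\big)=\E\,(L_XF_\varepsilon-L_YF_\varepsilon)\big(b+X(r)+Y(1-r)\big)\leq\eta .
\]
Integrate over $0\leq r\leq1$ and let $\varepsilon\to0$, noting that $F_\varepsilon\to F$ uniformly.
\end{proof}

The function $G_{t,c}$ involves all levels of the cost at once. The key observation is that, up to a dilation, it is an integral of indicators that each involve one level only.

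\begin{lemma}\label{key}
Let $(t,c)$ be a cost, put $A_u=\{s:c_s\leq u\}$, and define
\[
J(x)=\int_0^\infty\mathbf 1\{M_{t,A_u}(x)>u\}\,du .
\]
Then for all $x\in\R^T$ and $\lambda>0$,
\[
G_{t,c}(x)\leq J(x)\leq\frac1\lambda\,G_{t,c}\big((1+\lambda)x\big).
\]
\end{lemma}

\begin{proof}
Let $U=\{u>0:M_{t,A_u}(x)>u\}$. A number $u>0$ belongs to $U$ exactly when $c_s\leq u<x_s-x_t$ for some $s$. So $U$ contains every interval $(c_s,x_s-x_t)$, which proves the first inequality. If $u\in U$ and $s$ is as above, then
\[
G_{t,c}\big((1+\lambda)x\big)\geq(1+\lambda)(x_s-x_t)-c_s\geq\lambda u .
\]
Hence $U\subset[0,G_{t,c}((1+\lambda)x)/\lambda]$, which proves the second.
\end{proof}

We can now compare infinitely divisible vectors. For tail probabilities we use the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{LT}: if the $\xi_i$ are independent, symmetric and integrable, and $\PP(\|\sum_i\xi_i\|>1)\leq1/24$, then
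\begin{equation}\label{hj}
\E\Big\|\sum_i\xi_i\Big\|\leq6+6\,\E\max_i\|\xi_i\| .
\end{equation}
We also use the known device of recovering a tail from the maximum of independent copies; see for instance \cite{PMS}.

\begin{theorem}\label{id}
Let $X,Y$ be symmetric Poissonian vectors in $\R^T$ and let $\lambda>0$. Suppose that
\begin{equation}\label{hyp}
\nu_X(M_{t,A}>u)\leq\lambda\,\nu_Y(M_{t,A}>u)\qquad\text{for all }t\in A\subset T,\ u>0 .
\end{equation}
\begin{enumerate}
\item[(i)] If $X$ and $Y$ are integrable, then for every $b\in\R^T$,
\[
\E\max_t(X_t+b_t)\leq\E\max_t\big((1+\lambda)Y_t+b_t\big).
\]
\item[(ii)] If $\lambda=1$, then for all $t_0\in T$ and $u>0$,
\[
\PP\big(\max_t|X_t-X_{t_0}|>200u\big)\leq70\,\PP\big(\max_t|Y_t-Y_{t_0}|>u\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For every cost, Lemma \ref{key}, Tonelli's theorem and \eqref{hyp} give
\begin{equation}\label{chain}
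\int G_{t,c}\,d\nu_X\leq\int_0^\infty\nu_X(M_{t,A_u}>u)\,du\leq\lambda\int J\,d\nu_Y\leq\int G_{t,c}\,d\nu_{(1+\lambda)Y}.
\end{equation}
Apply Proposition \ref{interp} with $\eta=0$.

(ii) Subtracting the coordinate at $t_0$ from all coordinates does not affect \eqref{hyp}, so we assume $X_{t_0}=Y_{t_0}=0$. We first prove
\begin{equation}\label{median}
\PP(\|Y\|>u)\leq\tfrac1{48}\quad\Longrightarrow\quad\PP(\|X\|>200u)\leq\tfrac12 .
\end{equation}
By scaling both vectors we may take $u=1$. Write $X=X'+X''$ and $Y=Y'+Y''$ as independent sums, where $X',Y'$ carry the jumps of norm at most $1$ and $X'',Y''$ are compound Poisson. Put $a=\nu_Y(\|y\|>1)$.

If $\|y\|>1$, then $\max(\|z+y\|,\|z-y\|)>1$ for every $z$. Changing the sign of the first jump of $Y''$, when there is one, therefore shows that $1-e^{-a}\leq2\PP(\|Y\|>1)\leq1/24$. So $a\leq1/23$. Changing the sign of $Y''$ shows likewise that $\PP(\|Y'\|>1)\leq1/24$.

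Apply \eqref{hj} to the increments of $Y'(r)$ over $n$ equal subintervals of $[0,1]$. As $n\to\infty$, the largest norm of an increment has upper limit at most $1$ almost surely, and it is dominated by the integrable variable $2\sup_{r\leq1}\|Y'(r)\|$. Hence $\E\|Y'\|\leq12$.

Now $\nu_{X'}(M_{t,A}>v)$ vanishes for $v\geq2$, and for every $v>0$ it is at most $\nu_{Y'}(M_{t,A}>v)+a$. The computation \eqref{chain} gives $\int G_{t,c}\,d\nu_{X'}\leq\int G_{t,c}\,d\nu_{2Y'}+2a$. Using symmetry, $X'_{t_0}=0$ and Proposition \ref{interp}, we get
\[
\E\|X'\|\leq2\,\E\max_tX'_t\leq2(24+2a)\leq50 .
\]
Moreover,
\[
\PP(X''\neq0)\leq\nu_X(\|x\|>1)\leq2\nu_X(M_{t_0,T}>1)\leq2a<\tfrac14 .
\]
Markov's inequality now yields \eqref{median}.

Next take $N$ independent copies of $X$ and regard them as one vector indexed by $\{1,\dots,N\}\times T$. Do the same for $Y$. These vectors vanish at $(1,t_0)$. They satisfy \eqref{hyp} by \eqref{add}, applied with $\pi_i(j,t)=t$ if $j=i$ and $\pi_i(j,t)=t_0$ otherwise. Let $\delta=\PP(\|Y\|>u)$ and $\delta'=\PP(\|X\|>200u)$. Whenever $N\delta\leq1/48$, implication \eqref{median} gives $(1-\delta')^N\geq1/2$, and so $\delta'\leq(\log2)/N$.

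If $0<\delta\leq1/48$, choose $N=\lfloor1/(48\delta)\rfloor\geq1/(96\delta)$ to obtain $\delta'\leq70\delta$. If $\delta=0$, let $N\to\infty$. If $\delta>1/48$, the claim is trivial.
\end{proof}

For stable vectors Proposition \ref{interp} has a converse. It gives the exact contraction constants and all our lower bounds.

\begin{proposition}\label{exact}
Let $1<p<2$ and $\kappa\geq0$. Let $X,Y$ be $p$-stable vectors in $\R^T$, with independent copies $X^i,Y^i$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\E\max_t(X_t+b_t)\leq\E\max_t(\kappa Y_t+b_t)$ for all $b\in\R^T$.
\item[(b)] $\E\max_{s\in S}\sum_{i\leq n}X^i_{s_i}\leq\kappa\,\E\max_{s\in S}\sum_{i\leq n}Y^i_{s_i}$ for all $n$ and all nonempty $S\subset T^n$.
\item[(c)] $\int G_{t,c}\,d\nu_X\leq\kappa^p\int G_{t,c}\,d\nu_Y$ for every cost $(t,c)$.
\end{enumerate}
They imply that $R_X(t,A)\leq\kappa R_Y(t,A)$ for all $t\in A\subset T$.
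\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). This is Maurer's induction \cite{Maurer}. By a monotone limit, (a) remains true when some, but not all, of the $b_t$ equal $-\infty$. Replace $X^i$ by $\kappa Y^i$ for one $i$ at a time, conditionally on the other summands. At each step use (a), with $b_t$ equal to the maximum of the sum of the other summands over $\{s\in S:s_i=t\}$.

(b)$\Rightarrow$(a). Fix $b$ and $\varepsilon>0$. Let $\sigma_i$ be the first maximizer of $X^i_t+b_t$ in some fixed order on $T$. Put $\beta=\E b_{\sigma_1}$ and
\[
S=\Big\{s\in T^n:\sum_ib_{s_i}\geq n(\beta-\varepsilon)\Big\}.
\]
This set is nonempty, and $\PP(\sigma\in S)\to1$ as $n\to\infty$ by the law of large numbers. We have
\begin{align*}
\max_{s\in S}\sum_iX^i_{s_i}&\geq\sum_iX^i_{\sigma_i}-2\cdot\mathbf 1\{\sigma\notin S\}\sum_i\|X^i\|,\\
\max_{s\in S}\sum_i\kappa Y^i_{s_i}&\leq\sum_i\max_t(\kappa Y^i_t+b_t)-n(\beta-\varepsilon).
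\end{align*}
The averages $n^{-1}\sum_i\|X^i\|$ are uniformly integrable. Take expectations, use (b), divide by $n$ and let $n\to\infty$. We obtain
\[
\E\max_t(X_t+b_t)=\E X^1_{\sigma_1}+\beta\leq\E\max_t(\kappa Y_t+b_t)+\varepsilon .
\]

(c)$\Rightarrow$(a) is Proposition \ref{interp}.

(a)$\Rightarrow$(c). Write $G=G_{t,c}$. Since $X_t$ and $Y_t$ are centered, (a) with $b=-vc$ and $v>0$ says that $\E G(X/v)\leq\E G(\kappa Y/v)$. So it suffices to check that $v^p\,\E G(X/v)\to\int G\,d\nu_X$ as $v\to\infty$, for every $p$-stable vector $X$. Now $X/v$ has the law of $X(v^{-p})$, and $r^{-1}\E H(X(r))\to\int H\,d\nu_X$ as $r\to0$ for bounded continuous $H$ vanishing near the origin \cite[Corollary 8.9]{Sato}. This applies to $H=\min(G,L)$. The remainder satisfies
\[
v^p\,\E\big(G(X/v)-L\big)_+\leq v^p\int_L^\infty\PP(\|X\|>vu/2)\,du=O(L^{1-p})
\]
uniformly in $v$, and we let $L\to\infty$.

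Finally, in (c) take $c_s=1$ on $A\setminus\{t\}$ and let $c_s\to\infty$ off $A$. By dominated convergence and \eqref{reach}, $\int G_{t,c}\,d\nu_X$ tends to
\[
\int(M_{t,A}-1)_+\,d\nu_X=\frac{c_p}{p-1}R_X(t,A)^p,
\]
and similarly for $Y$.
\end{proof}

Here is the stable counterpart of Theorem \ref{gauss}.

\begin{theorem}[Sudakov--Fernique inequality for $p$-stable processes]\label{sf}
Let $X,Y$ be $p$-stable processes on $T$ such that $R_X(t,A)\leq R_Y(t,A)$ for all finite $A\subset T$ and all $t\in A$.
\begin{enumerate}
\item[(i)] If $1<p<2$, then for every $b\in\R^T$,
\[
\E\sup_t(X_t+b_t)\leq\E\sup_t(K_pY_t+b_t).
\]
For each $p$ the constant $K_p=p^{1/p}q^{1/q}$ is best possible, even for $b=0$.
\item[(ii)] If $0<p<2$, then for all $t_0\in T$ and $u>0$,
\[
\PP\big(\sup_t|X_t-X_{t_0}|>200u\big)\leq70\,\PP\big(\sup_t|Y_t-Y_{t_0}|>u\big).
\]
In particular, $X$ is almost surely bounded if $Y$ is.
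\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $T$ is finite. By \eqref{reach}, the pair $X$, $\lambda^{-1/p}Y$ satisfies \eqref{hyp} for every $\lambda>0$. Theorem \ref{id} with $\lambda=1$ gives (ii). With $\lambda=q/p$ it gives the inequality in (i), because then $(1+\lambda)\lambda^{-1/p}=K_p$.

To prove optimality, fix integers $L,N,h\geq2$ and let
\[
T=\{0\}\cup\{(j,k):1\leq j\leq L,\ 1\leq k\leq N\}.
\]
We call $j$ the level of $(j,k)$. Let the $\epsilon_{jk}$ be independent random signs on a finite probability space, and let $Y$ have the spectral functions $g_0=0$ and $g_{jk}=j^{1/q}\epsilon_{jk}$ on that space. Let
\[
X_0=0,\qquad X_{jk}=(w_j/N)^{1/p}\,\theta_{jk},\qquad w_j=2\big(j^{p-1}-(j-1)^{p-1}\big).
\]

We first compare the reaches. Let $t\in A\subset T$ with $|A|\geq2$. Let $j_*$ be the highest level at which $A$ has at least $h$ points, and put $j_*=0$ if there is none. Then
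\[
R_X(t,A)^p=\sum_{(j,k)\in A}\frac{w_j}{N}\leq2j_*^{p-1}+\frac{2hL^{p-1}}{N}.
\]
Among $h$ independent signs, both values occur with probability $1-2^{1-h}$. By convexity it follows that
\[
R_Y(t,A)^p\geq2^{1-p}\,\big\|\max_Ag-\min_Ag\big\|_p^p\geq(1-2^{1-h})\,2j_*^{p-1}.
\]
Also $R_Y(t,A)\geq\|g_s-g_t\|_p\geq1$ for any $s\in A\setminus\{t\}$. Therefore
\begin{equation}\label{rho}
R_X\leq\rho R_Y,\qquad\text{where }\ \rho^p=\frac1{1-2^{1-h}}+\frac{2hL^{p-1}}N .
\end{equation}

Now consider the cost $(0,c)$ with $c_{jk}=j$, and write $G=G_{0,c}$. The measure $\nu_X$ is carried by the coordinate axes, and $w_j\geq2(p-1)j^{p-2}$. Hence
\begin{equation}\label{lowX}
\int G\,d\nu_X=\frac{c_p}{p-1}\sum_{j\leq L}w_jj^{1-p}\geq2c_p\log L .
\end{equation}
On the other hand, $G(rg)\leq\max_{0\leq j\leq L}(|r|j^{1/q}-j)$. This maximum vanishes for $|r|\leq1$. It is always at most $|r|L^{1/q}$, and also at most
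\[
\sup_{v\geq0}\big(|r|v^{1/q}-v\big)=(|r|/K_p)^p .
\]
By \eqref{levy},
\begin{equation}\label{upY}
\begin{split}
\int G\,d\nu_Y&\leq2pc_p\Big(K_p^{-p}\int_1^{L^{1/p}}\frac{dr}{r}+L^{1/q}\int_{L^{1/p}}^\infty\frac{dr}{r^p}\Big)\\
&=2c_p\big(K_p^{-p}\log L+q\big).
\end{split}
\end{equation}

Suppose that (i) holds for $b=0$ with a constant $K$ in place of $K_p$. By \eqref{reach}, \eqref{add} and \eqref{rho}, it applies to the processes $\sum_iX^i_{s_i}$ and $\rho\sum_iY^i_{s_i}$ on any $S\subset T^n$. Thus Proposition \ref{exact}(b) holds with $\kappa=K\rho$, and so does (c). By \eqref{lowX} and \eqref{upY},
\[
\log L\leq(K\rho)^p\big(K_p^{-p}\log L+q\big).
\]
Letting $N\to\infty$, then $h\to\infty$, and then $L\to\infty$ gives $K\geq K_p$.
\end{proof}

The factor $1+\lambda$ in Theorem \ref{id}(i) is consequently optimal for every $\lambda\geq1$. Indeed, for $\lambda>1$ a smaller factor would improve $K_p$ at $p=1+1/\lambda$, and for $\lambda=1$ it would improve $K_p$ for $p$ close to $2$.

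We can now answer our question.

\begin{theorem}[Contraction inequality for vector-valued maps]\label{main}
Let $1<p<2$.
\begin{enumerate}
\item[(i)] Let $\psi_i,\phi_i:S\to\ell_p$, $1\leq i\leq n$, satisfy $r_p(\psi_i(s),\psi_i(A))\leq r_p(\phi_i(s),\phi_i(A))$ for all finite $A\subset S$ and $s\in A$. Then
\[
\E\sup_{s\in S}\sum_{i,j}\theta_{ij}\psi_i(s)_j\leq K_p\,\E\sup_{s\in S}\sum_{i,k}\theta_{ik}\phi_i(s)_k .
\]
\item[(ii)] For every $D\subset\ell_p$ and every $\Psi:D\to\ell_p$,
\[
\rho_p(\Psi)\leq\kappa_p(\Psi)\leq K_p\,\rho_p(\Psi),
\]
and neither constant can be improved.
\item[(iii)] For a finite set $T\subset D$, a cost $(t,c)$ on $T$ and $f\in\R^T$, define
\[
N_{t,c}(f)=\Big(\int_{\R}G_{t,c}(rf)\,|r|^{-1-p}\,dr\Big)^{1/p}.
\]
Then, taking the supremum over all such $T,t,c$ with $|T|\geq2$,
\[
\kappa_p(\Psi)^p=\sup\ \frac{\sum_jN_{t,c}\big((\Psi(x)_j)_{x\in T}\big)^p}{\sum_kN_{t,c}\big((x_k)_{x\in T}\big)^p}.
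\]
\end{enumerate}
\end{theorem}

\begin{proof}
The process $\sum_{i,j}\theta_{ij}\psi_i(s)_j$ has reach $\big(\sum_ir_p(\psi_i(s),\psi_i(A))^p\big)^{1/p}$, and similarly for the $\phi_i$. So (i) follows from Theorem \ref{sf}. By homogeneity it gives the upper bound in (ii).

For a finite set $T\subset D$, consider $X_x=\sum_j\theta_j\Psi(x)_j$ and $Y_x=\sum_k\theta_kx_k$, $x\in T$. By definition, $\kappa_p(\Psi)\leq\kappa$ if and only if Proposition \ref{exact}(b) holds for every such $T$. The last assertion of that proposition gives the lower bound in (ii). The equivalence with (c), together with \eqref{levy}, gives (iii).

The identity map attains the lower bound in (ii). For the upper bound, return to the example in the proof of Theorem \ref{sf}. Its spectral functions live on finite measure spaces, so after rescaling coordinates they are points of $\ell_p$. The points belonging to $Y$ are distinct. Let $\Psi$ send each of them to the corresponding point for $X$. By \eqref{rho}, \eqref{lowX} and \eqref{upY},
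\[
\rho_p(\Psi)\leq\rho,\qquad\kappa_p(\Psi)^p\geq\frac{\log L}{K_p^{-p}\log L+q}.
\]
Hence $\kappa_p(\Psi)/\rho_p(\Psi)$ can be arbitrarily close to $K_p$.
\end{proof}

Theorem \ref{zv} is contained in part (i). Under its hypothesis, each of the two terms of $r_p(\psi_i(s),\psi_i(A))^p$ is at most $r_p(\phi_i(s),\phi_i(A))^p$. So (i) applies to $2^{-1/p}\psi_i$, and Jensen's inequality replaces the stable multipliers on the left by $(\E|\theta|)\epsilon_i$. For vector-valued maps we obtain, for example, the following dimension-free statements.

\begin{corollary}
Let $1<p<2$.
\begin{enumerate}
\item[(i)] If $W:\ell_p^d\to\ell_p^m$ is linear and $|W|$ is the matrix $(|W_{jk}|)$, then $\kappa_p(W)=\rho_p(W)=\big\||W|\big\|_{p\to p}$.
\item[(ii)] If $\Psi:\ell_p^d\to\ell_p^m$ preserves the coordinatewise order, then $\rho_p(\Psi)=\Lip(\Psi)$, and so $\kappa_p(\Psi)\leq K_p\Lip(\Psi)$.
\item[(iii)] The radial retraction $P(x)=x/\max(1,\|x\|_p)$ satisfies $\kappa_p(P)\leq3K_p$.
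\end{enumerate}
\end{corollary}

\begin{proof}
(i) The function $N_{t,c}^p$ is finite, convex, even and homogeneous of degree $p$, so $N_{t,c}$ is a seminorm. Thus
\[
N_{t,c}\big(((Wx)_j)_{x\in T}\big)\leq\sum_k|W_{jk}|\,N_{t,c}\big((x_k)_{x\in T}\big),
\]
and Theorem \ref{main}(iii) gives $\kappa_p(W)\leq\||W|\|_{p\to p}$. Conversely, let $A$ consist of $0$ and the vertices of $\prod_k[-a_k,a_k]$, where $a_k\geq0$. Then $r_p(0,A)=2^{1/p}\|a\|_p$ and $r_p(0,WA)=2^{1/p}\||W|a\|_p$. Hence $\rho_p(W)\geq\||W|\|_{p\to p}$.

(ii) Let $a^+$ and $a^-$ be the coordinatewise maximum and minimum of $A$. Since $\Psi(A)$ lies between $\Psi(a^-)$ and $\Psi(a^+)$,
\begin{align*}
r_p(\Psi(x),\Psi(A))^p&\leq\|\Psi(a^+)-\Psi(x)\|_p^p+\|\Psi(x)-\Psi(a^-)\|_p^p\\
&\leq\Lip(\Psi)^p\,r_p(x,A)^p .
\end{align*}

(iii) Put $\alpha(x)=1/\max(1,\|x\|_p)$. For $x,y\in A$,
\[
P(y)-P(x)=\alpha(y)(y-x)+\big(\alpha(y)/\alpha(x)-1\big)P(x).
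\]
Here $0<\alpha(y)\leq1$, $\|P(x)\|_p\leq1$ and $|\alpha(y)/\alpha(x)-1|\leq\|y-x\|_p\leq r_p(x,A)$. Minkowski's inequality gives $\rho_p(P)\leq1+2^{1/p}\leq3$.
\end{proof}

The quantity in (i) is the regular norm of $W$ (see \cite{Pisier}), so $\rho_p$ is a nonlinear version of that norm. An orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$ has $\kappa_p=\sqrt d$ for all $1<p<2$, although its Gaussian constant is $1$.

Since this example needs a domain of large dimension, one might conjecture that $\kappa_p(\Psi)\leq C(p,d)\Lip(\Psi)$ for maps defined on $\ell_p^d$. This is false already in the plane, and Theorem \ref{main} gives the exact order of the loss.

\begin{proposition}
Let $1<p<2$. For all $d,m\geq1$, up to factors depending only on $p$,
\[
\sup\big\{\kappa_p(\Psi):\ \Psi:\ell_p^d\to\ell_p^m,\ \Lip(\Psi)\leq1\big\}\asymp m^{(1/p-1/d)_+}.
\]
\end{proposition}

\begin{proof}
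By Theorem \ref{main} we may replace $\kappa_p$ by $\rho_p$.

For the upper bound, let $x\in A$ with $|A|\geq2$. After rescaling we may assume $r_p(x,A)=1$, so that $A$ lies in the unit ball around $x$. Let $B_0=\{x\}$, and for $k\geq1$ let $B_k$ be a maximal $2^{-k}$-separated subset of $A$. Comparing volumes gives $|B_k|\leq(3\cdot2^k)^d$, and $B_k=A$ for large $k$. Link each point of $B_k$ to a point of $B_{k-1}$ at distance at most $2^{1-k}$.

If $v_1,\dots,v_n\in\ell_p^m$ have norm at most $\delta$, their coordinatewise maximum modulus satisfies $\|\max_i|v_i|\|_p\leq\delta\min(n,m)^{1/p}$. Applying this to the increments of $\Psi$ along the links, we get
\begin{align*}
r_p(\Psi(x),\Psi(A))&\leq2\Big\|\max_{y\in A}|\Psi(y)-\Psi(x)|\Big\|_p\\
&\leq4\sum_{k\geq1}2^{-k}\min\big((3\cdot2^k)^d,m\big)^{1/p}.
\end{align*}
For $d=1$ the sum is at most $C(p)$, because $p>1$. For $d\geq2$ put $z_k=3\cdot2^km^{-1/d}$. The $k$-th term is at most $3m^{1/p-1/d}\min(z_k^{2/p-1},z_k^{-1})$. Because $p<2$, these terms sum to at most $C(p)m^{1/p-1/d}$.

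For the lower bound, the case $d=1$ follows from $\rho_p\geq\Lip$. Let $d\geq2$. The unit ball of $\ell_p^d$ lies in $d^{1/q}$ times that of $\ell_1^d$, so its volume is at most $(2ed^{-1/p})^d$. Hence $[0,1]^d$ contains a set $A=\{x^0,\dots,x^m\}$ whose points are at mutual distance at least
\[
\delta=\frac{d^{1/p}}{2e(m+1)^{1/d}}.
\]
Define $\Psi(y)_j=(\delta/2-\|y-x^j\|_p)_+$ for $1\leq j\leq m$. The coordinates are $1$-Lipschitz, and at most one of them is nonzero at any point. If $\Psi(y)_i>0$ and $\Psi(z)_j>0$ with $i\neq j$, then $\Psi(y)_i+\Psi(z)_j\leq\|y-z\|_p$ by the triangle inequality. So $\Lip(\Psi)\leq1$. Finally, $r_p(x^0,A)\leq d^{1/p}$ and $r_p(\Psi(x^0),\Psi(A))=m^{1/p}\delta/2$. Therefore $\rho_p(\Psi)\geq m^{1/p-1/d}/(8e)$.
\end{proof}

We close with the exponents $p\leq1$, which the argument of \cite{ZV} does not reach because the stable variables are no longer integrable. Theorem \ref{sf}(ii) needs no integrability. For every $0<p<2$, including the Cauchy case, the hypothesis of Theorem \ref{main}(i) gives, for all $s_0\in S$ and $u>0$,
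\begin{multline*}
\PP\Big(\sup_{s\in S}\Big|\sum_{i,j}\theta_{ij}\big(\psi_i(s)-\psi_i(s_0)\big)_j\Big|>200u\Big)\\
\leq70\,\PP\Big(\sup_{s\in S}\Big|\sum_{i,k}\theta_{ik}\big(\phi_i(s)-\phi_i(s_0)\big)_k\Big|>u\Big).
\end{multline*}
Here too the reach is the right quantity. Suppose two $p$-stable processes satisfy the inequality of Theorem \ref{sf}(ii) on every finite subset and for every base point, with some constant $C$ in place of both $200$ and $70$. Letting $u\to\infty$ then gives $R_X^p\leq2C^{1+p}R_Y^p$. We have not tried to optimize the two numerical constants, and we do not know their best values.

\end{document}
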